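# Sharp Decay Exponents for Model Reductions of Single-Controller Magnetizable Piezoelectric Beams at Almost Every Wave-Speed Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order-reduction finite differences (ORFD) preserve the exponential stability of a magnetizable piezoelectric beam with two boundary controllers. We study the constant-coefficient beam with one collocated controller and, more generally, $n$ waves with distinct speeds sharing one controller. For almost every ratio of the speeds, the worst-case energy of data in the domain of the generator decays like $t^{-1+o(1)}$.

We prove that, for almost every ratio, the best bound valid on all uniform meshes is $t^{-1/3+o(1)}$ for ORFD, standard Finite Differences and linear Finite Elements alike. For a class of conservative schemes of dispersion order $q$, which includes Gauss collocation of every order, the exponent is $q/(2q+2)<1/2$, and no irrational ratio gives a larger one. The cause is a resonance between well-resolved modes of different branches. For almost every ratio, we also count the meshes responsible, which are sparse. We show that filtering at frequency $N^s$ on $N$ cells restores the exponent $1$ if $s<q/(q+2)$ and does not improve the exponent if $s>q/(q+2)$.

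Finally, for the beam, we match the meshes of the two branches by continued fractions. Without filtering or viscosity, the resulting ORFD models reproduce the decay function of the PDE, up to constant factors in size and time, for every irrational ratio.

## 1. Introduction

A magnetizable piezoelectric beam carries a mechanical wave and an electromagnetic wave. In the voltage-actuated design, both must be damped through one pair of electrodes. How well this works depends on how nearly the frequencies of the two waves coincide, and a reduced model has to reproduce this information.

Let $v$ be the longitudinal displacement, $p$ the total charge, and $U=(v,p)^T$. With the length scaled to one, the equations are

$$
\begin{cases}
C_1\ddot U-C_2U_{xx}=0, & 0<x<1,\\
U(0,t)=0,\qquad C_2U_x(1,t)+C_3\dot U(1,t)=0,
\end{cases}\tag{1.1}
$$

$$
C_1=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad
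C_2=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad
C_3=\begin{bmatrix}k_1&0\\0&k_2\end{bmatrix}.
$$

The material constants are positive and $\alpha>\gamma^2\beta$. The energy is

$$
E(t)=\frac12\int_0^1\big(\dot U^*C_1\dot U+U_x^*C_2U_x\big)\,dx .
$$

We allow $U$ to have $n\ge2$ components and assume the following throughout.

**Assumption (A).** The matrices $C_1,C_2$ are constant, real, symmetric and positive definite, and $C_3=\mathbf d\mathbf d^T$ with $\mathbf d\in\mathbb R^n$. The eigenpairs $C_2f_j=\zeta_j^2C_1f_j$, normalized by $f_j^TC_1f_j=1$, satisfy $0<\zeta_1<\dots<\zeta_n$ and $d_j:=\mathbf d^Tf_j\neq0$.

Since $\gamma\beta\ne0$, the beam satisfies (A) whenever one gain is positive and the other is zero. The *speed ratios* are the numbers $\zeta_j/\zeta_k$ with $j<k$. The beam has only one, $r=\zeta_1/\zeta_2$.

Let $\mathcal A$ be the generator of the contraction semigroup of (1.1) on the energy space. We measure decay by

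$$
\mathcal D(t)=\|e^{t\mathcal A}\mathcal A^{-1}\|^2 .
$$

Up to a factor $2$, this is the largest energy at time $t$ among data $x$ with $\|\mathcal Ax\|\le1$. The same quantity for a reduced model with $N$ cells is denoted by $\mathcal D_N(t)$.

### 1.1. Related Literature on the PDE Model

With two positive gains, the beam is exponentially stable for all material parameters [23]. With one gain the answer is arithmetic.

**Theorem 1.1** ([20, 21]). *Consider the beam with $k_1=0<k_2$. It is exponentially stable if $r$ is a quotient of coprime integers of opposite parity. It is strongly but not exponentially stable if $r$ is irrational. For almost every $r$, the control-free beam is observable with a loss of $1+\varepsilon$ derivatives, and regular closed-loop solutions decay polynomially.*

Similar conditions govern pointwise damped strings [15] and networks of strings [10]. General relations between spectral gaps, resolvent growth and decay are developed in [6, 9].

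### 1.2. Related Literature on Model Reductions

Standard Finite Differences (FD) and Finite Elements (FEM) lose uniform stability because their highest modes travel too slowly [4, 13]. The usual remedies are Fourier filtering, applied to the beam with two sensors in [22], and mixed or order-reduction schemes [8, 18].

Aydın, Özer and Walterman [3] proved that ORFD is uniformly exponentially stable for (1.1) when $k_1,k_2>0$. They also asked how much filtering FEM needs. Their paper is the starting point of this one. Mora and Morris [19] treat a class of variable-coefficient systems. Aydın [2] characterizes the uniformly observable nodal schemes for one wave equation and shows that Gauss collocation of every order is among them. These results concern exponential stability or observability in the energy norm.

For polynomial decay, the closest work is by Abdallah, Nicaise, Valein and Wehbe [1], who obtain uniform rates under a generalized gap condition by adding numerical viscosity. We know of no earlier result that identifies the mesh-uniform rate of a conservative scheme in a Diophantine problem of this kind.

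### 1.3. Contributions and Content

For the schemes of dispersion order $q$ in Definition 2.1, put

$$
\nu_q=2+\frac2q,\qquad \sigma_q=\frac1{\nu_q}=\frac{q}{2q+2},\qquad s_q=\frac{q}{q+2}.
$$

The main result, Theorem 4.4, states that when the speed ratios avoid a null set,

$$
\mathcal D(t)=t^{-1+o(1)},\qquad\text{whereas}\qquad \sup_N\mathcal D_N(t)=t^{-\sigma_q+o(1)} .
$$

| Scheme | $q$ | Uniform exponent $\sigma_q$ | Critical cutoff $N^{s_q}$ |
|---|---|---|---|
| FD, linear FEM, ORFD | $2$ | $1/3$ | $N^{1/2}$ |
| Numerov | $4$ | $2/5$ | $N^{2/3}$ |
| Gauss collocation, $m$ stages | $2m$ | $m/(2m+1)$ | $N^{m/(m+1)}$ |

Thus, with one controller, ORFD has the same uniform exponent as unfiltered FEM, and no scheme in the class retains half the exponent of the PDE.

The mechanism is as follows. Dispersion replaces each fraction $b/a$ by a number $r_{a,b}(N)$ that moves with the mesh. Even when $r$ is far from every fraction, $r_{a,b}(N)$ can pass through $r$ in very small steps as $N$ increases.

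Outside the same null set, Theorem 4.4 also counts the meshes that must be avoided to reach a given exponent. Theorem 4.5 identifies the critical filtering scale, and Corollary 4.6 treats observability. For $n=2$, Theorem 5.2 gives a filter-free model that recovers the decay of the PDE for every irrational ratio.

Section 2 describes the schemes, and Section 3 converts frequency gaps into decay estimates. Section 4 proves the sharp exponents. Section 5 constructs the matched model, Section 6 gives examples, and Section 7 concludes.

Constants $c,C>0$ may depend on the system, the scheme and any fixed exponents, but not on the mesh or on time. We write $f\asymp g$ for $cg\le f\le Cg$. The letters $a,b$ denote **positive odd integers**.

## 2. Model Reductions on a Common Uniform Mesh

Divide $[0,1]$ into $N$ equal cells. A scheme with $m$ unknowns per cell consists of real symmetric positive definite matrices $M_N,K_N$ of size $mN$ and a vector $e_N$ representing evaluation at $x=1$. As in [3], the reduced model is

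$$
(C_1\otimes M_N)\ddot{\mathbf U}+(C_2\otimes K_N)\mathbf U+(C_3\otimes e_Ne_N^T)\dot{\mathbf U}=0 .\tag{2.1}
$$

Its generator $\mathcal A_N$ is dissipative for the energy
$\frac12\dot{\mathbf U}^*(C_1\otimes M_N)\dot{\mathbf U}+\frac12\mathbf U^*(C_2\otimes K_N)\mathbf U$.

### 2.1. Spectrum of the Control-Free System

**Definition 2.1.** A scheme has *dispersion order* $q\in\mathbb N$ if

$$
z\,e_N^T(K_N-z^2M_N)^{-1}e_N=\sum_{a<2mN}\frac{2z\,W(\theta_a)}{\xi_{a,N}^2-z^2},
\qquad \theta_a=\frac{\pi a}{2N},\quad \xi_{a,N}=N\Omega(\theta_a).\tag{2.2}
$$

Here $\Omega$ and $W$ are independent of $N$, real-analytic on $[0,m\pi)$ and positive on $(0,m\pi)$. They are required to satisfy:

- **(H1)** $W(0)=1$ and $\Omega(\theta)=\theta+\kappa\theta^{q+1}+O(\theta^{q+2})$ with $\kappa\ne0$.
- **(H2)** $W\asymp\Omega^2/\theta^2$ and $\Omega'/\Omega\ge c(m\pi-\theta)/\theta$ on $(0,m\pi)$.

Formula (2.2) says that the $\xi_{a,N}^2$ are the eigenvalues of $M_N^{-1}K_N$, and that the $M_N$-normalized eigenvectors have boundary values $\pm\sqrt{2W(\theta_a)}$.

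*Three-point schemes.* Let $T=\operatorname{tridiag}(-1,2,-1)$ with its last diagonal entry changed to $1$. Let $D=\operatorname{diag}(1,\dots,1,\frac12)$, and let $e_N$ be the last coordinate vector. For $0\le\chi\le\frac14$ set

$$
K_N=NT,\qquad M_N=N^{-1}(D-\chi T).
$$

The values $\chi=0,\frac16,\frac14,\frac1{12}$ give FD, FEM, ORFD and Numerov's scheme. The vectors $\psi_a=(\sin k\theta_a)_{k=1}^N$ satisfy $T\psi_a=4\sin^2(\theta_a/2)D\psi_a$ and $\psi_a^TD\psi_a=N/2$. Hence

$$
W(\theta)=\frac1{1-4\chi\sin^2(\theta/2)},\qquad \Omega(\theta)=2\sin(\theta/2)\sqrt{W(\theta)} .
$$

Since $\Omega'/\Omega\ge\frac12\cot(\theta/2)$, (H2) holds. Condition (H1) holds with $q=2$ and $\kappa=\chi/2-1/24$ if $\chi\neq\frac1{12}$. For $\chi=\frac1{12}$ it holds with $q=4$ and $\kappa=-1/480$.

*Gauss collocation.* Take continuous elements of degree $m$ and compute the mass with $m$ Gauss points. The assembled mass matrix is positive definite, and the cell transfer matrix is that of $m$-stage Gauss collocation [2, Theorem 4.3(b) and Section 4.3]. At frequency $z$, a cell therefore multiplies the two traveling waves by $\Pi(\pm\mathrm iz/N)$, where $\Pi$ is the $(m,m)$ Padé approximant of the exponential.

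The poles of $\Pi$ lie in the open right half-plane, and $|\Pi|=1$ on the imaginary axis [12]. Thus $\Pi(\mathrm iy)=e^{\mathrm i\vartheta(y)}$, where $\vartheta$ maps $[0,\infty)$ onto $[0,m\pi)$ and $\vartheta'\asymp(1+y^2)^{-1}$. The left side of (2.2) equals

$$
\tan\big(N\vartheta(z/N)\big).\tag{2.3}
$$

Its poles and residues give $\Omega=\vartheta^{-1}$ and $W=\Omega'\asymp1+\Omega^2$. So (H1) and (H2) hold with $q=2m$. The case $m=1$ is ORFD, with $\vartheta(y)=2\arctan(y/2)$.

For any scheme in Definition 2.1, index the modes by $\ell=(j,a)$ and define the frequencies and weights

$$
\omega_\ell=\zeta_j\xi_{a,N},\qquad w_\ell=d_j^2W(\theta_a).
$$

The function $\Omega$ is increasing and $\Omega/\theta\asymp1+\Omega$. Uniformly in $N$, it follows that

$$
\omega_\ell\ge ca,\qquad w_\ell\asymp\frac{\omega_\ell^2}{a^2},\qquad w_\ell\ge w_*>0,\qquad \sum_\ell\frac{w_\ell}{\omega_\ell^2}\le C.\tag{2.4}
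$$

For the PDE, $\omega_\ell=\zeta_j\pi a/2$ and $w_\ell=d_j^2$, and (2.4) holds as well.

### 2.2. The Closed-Loop System and Its Convergence

With suitable signs for the eigenvectors, the modal coefficients of (2.1) satisfy

$$
\ddot y_\ell+\omega_\ell^2y_\ell=-\sqrt{2w_\ell}\sum_{\ell'}\sqrt{2w_{\ell'}}\,\dot y_{\ell'} .
$$

In the coordinates $x_\ell^\pm=(\dot y_\ell\pm\mathrm i\omega_\ell y_\ell)/\sqrt2$, the energy is $\frac12\|x\|^2$ and

$$
\mathcal A_N=\mathrm iH-\mathbf g\mathbf g^T,\qquad H=\operatorname{diag}(\pm\omega_\ell),\qquad g_\ell^\pm=\sqrt{w_\ell}.
$$

Define

$$
G(z)=\sum_\ell\Big(\frac{w_\ell}{\omega_\ell-z}+\frac{w_\ell}{-\omega_\ell-z}\Big).
$$

If $\mathrm iz_k$ are the eigenvalues of $\mathcal A_N$, the rank-one determinant formula gives

$$
\prod_k(z-z_k)=\det(z-H)\,\big(1+\mathrm iG(z)\big).\tag{2.5}
$$

Hence every solution of $G(z)=\mathrm i$ gives an eigenvalue $\mathrm iz$. The same is true for the PDE. There $G(z)=\sum_jd_j^2\zeta_j^{-1}\tan(z/\zeta_j)$, and the eigenfunction is

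$$
\sum_j \frac{d_j\sin(zx/\zeta_j)}{\zeta_j\cos(z/\zeta_j)}\,f_j .
$$

An eigenvector of $\mathcal A_N$ with an imaginary eigenvalue is orthogonal to $\mathbf g$, and so is an eigenvector of $H$. Consequently, if the $\omega_\ell$ are distinct, all $z_k$ lie in the upper half-plane $\mathbb C_+$.

Modal coordinates identify each discrete state space with a coordinate subspace of the energy space. Let $P_N$ be the orthogonal projection onto it.

**Lemma 2.2.** *As $N\to\infty$, $e^{t\mathcal A_N}P_N\to e^{t\mathcal A}$ strongly, and $\mathcal D(t)\le\liminf_N\mathcal D_N(t)$.*

*Proof.* Let $\mathbf u=H^{-1}\mathbf g$. Since $\mathbf g^T\mathbf u=0$, multiplication verifies that

$$
\mathcal A_N^{-1}=-\mathrm iH^{-1}-\mathbf u\mathbf u^T .
$$

The same formula holds for the PDE. Indeed, solving the static problem shows that the feedback adds the operator $(U,\dot U)\mapsto-(xC_2^{-1}\mathbf d\,\mathbf d^TU(1),0)$ to the undamped inverse. In modal coordinates this operator is $-\mathbf u\mathbf u^T$.

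The entries of $H^{-1}$ and $\mathbf u$ converge by (H1), and they are $O(1/a)$ by (2.4). Hence $\mathcal A_N^{-1}P_N\to\mathcal A^{-1}$ in norm. The Trotter–Kato theorem for contraction semigroups [14] gives the first claim. The second follows from the strong convergence of $e^{t\mathcal A_N}\mathcal A_N^{-1}P_N$. ∎

## 3. From Frequency Gaps to Energy Decay

### 3.1. Close Frequencies Produce a Weakly Damped Mode

**Lemma 3.1.** *Suppose that $\ell\ne\ell'$ and $|\omega_\ell-\omega_{\ell'}|\le\delta\le w_*/8$, in a reduced model or in the PDE. Then the generator has an eigenvalue $\lambda$ with*

$$
|\lambda|\le\omega_\ell+2\delta,\qquad |\operatorname{Re}\lambda|\le2\delta^2/w_* .
$$

*In particular, its decay function is at least $(\omega_\ell+2\delta)^{-2}e^{-4\delta^2t/w_*}$.*

*Proof.* If the two frequencies coincide, a combination of the two modes has zero output and is undamped.

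Otherwise $G$ has a real zero $x_0$ between them, because it increases from $-\infty$ to $+\infty$ between consecutive poles. Let $\eta\le\delta$ be the distance from $x_0$ to the nearest pole, and let $\Gamma=G'(x_0)$. Then $\Gamma\ge w_*/\eta^2$, so $2/\Gamma\le2\eta^2/w_*\le\eta/4$. Sum the identity

$$
\frac1{\omega-z}-\frac1{\omega-x_0}-\frac{z-x_0}{(\omega-x_0)^2}=\frac{(z-x_0)^2}{(\omega-x_0)^2(\omega-z)}
$$

over the poles $\omega$, with their weights. On the circle $|z-x_0|=2/\Gamma$ this gives

$$
|G(z)-\Gamma(z-x_0)|\le\Gamma|z-x_0|\,\frac{\eta/4}{3\eta/4}=\frac23<1\le|\Gamma(z-x_0)-\mathrm i| .
$$

By Rouché's theorem, $G(z)=\mathrm i$ has a solution inside the circle. Take $\lambda=\mathrm iz$. ∎

### 3.2. An Upper Bound Independent of the Dimension

We use the following theorem of Carleson [7]; see also [11, Chapter 12].

> There is an absolute constant $C_0$ with this property. Let $B$ be a finite Blaschke product with simple zeros. If $F$ is holomorphic and $|F|\le1$ on $\{|B|<1/8\}$, then some $f\in H^\infty$ with $\|f\|_\infty\le C_0$ agrees with $F$ at the zeros of $B$.

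**Lemma 3.2.** *Let $A$ be a matrix with $A+A^*\le0$ and with eigenvalues $\mathrm iz_k$, $z_k\in\mathbb C_+$. Put*

$$
\tau(\omega)=\sum_k\frac{\operatorname{Im}z_k}{|\omega-z_k|^2},\qquad\omega\in\mathbb R.
$$

*For every $F$ holomorphic in $\mathbb C_+$,*

$$
\|F(-\mathrm iA)\|\le C_0\sup\Big\{|F(\omega+\mathrm iy)|:\ \omega\in\mathbb R,\ y\ge\frac1{5\tau(\omega)}\Big\}.\tag{3.1}
$$

*In particular, with $C$ depending only on an upper bound for $\tau$ on $[-1,1]$,*

$$
\|e^{tA}A^{-1}\|^2\le C\sup_{\omega\in\mathbb R}\,(1+|\omega|)^{-2}e^{-t/(3\tau(\omega))}.\tag{3.2}
$$

*Proof.* Let $B(z)=\prod_k(z-z_k)/(z-\bar z_k)$. For $z=\omega+\mathrm iy\in\mathbb C_+$,

$$
1-|B(z)|^2\le\sum_k\frac{4y\operatorname{Im}z_k}{|z-\bar z_k|^2}\le4y\,\tau(\omega).
$$

So $\{|B|<1/4\}$ lies in the region appearing in (3.1).

If the $z_k$ are distinct, Carleson's interpolant $f$ satisfies $f(-\mathrm iA)=F(-\mathrm iA)$. The Cayley transform of $A$ is a contraction, so von Neumann's inequality gives $\|f(-\mathrm iA)\|\le\|f\|_\infty$. This proves (3.1) in that case.

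In general, put $A$ in Schur form and add a small imaginary diagonal matrix that separates the eigenvalues. This does not change $A+A^*$. The new Blaschke products $\tilde B$ converge uniformly to $B$, so eventually $\{|\tilde B|<1/8\}\subset\{|B|<1/4\}$. Passing to the limit gives (3.1).

For (3.2), take $F(z)=e^{\mathrm itz}/(\mathrm iz)$ and note that $|z|\ge c(1+|\omega|)$ in the region. ∎

Since $e^{-y}\le Cy^{-1/\nu}$ for $y>0$, estimate (3.2) yields

$$
\tau(\omega)\le C(1+|\omega|)^{2\nu}\ \text{ on }\mathbb R\quad\Longrightarrow\quad\|e^{tA}A^{-1}\|^2\le C't^{-1/\nu}.\tag{3.3}
$$

For $A=\mathcal A_N$ with distinct frequencies, take the imaginary part of the logarithmic derivative of (2.5) on the real axis. This gives the even function

$$
\tau_N=\frac{G'}{1+G^2}.\tag{3.4}
$$

### 3.3. A Discrete Diophantine Condition

For $b<a<2mN$, define the *deformed fractions*

$$
r_{a,b}(N)=\frac{\xi_{b,N}}{\xi_{a,N}}\in(0,1),
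$$

and consider the condition

$$
|r-r_{a,b}(N)|\ge c_0\,a^{-1-\nu}.\tag{3.5}
$$

**Lemma 3.3.** *Let $1\le\nu<\nu'$ and $1\le J\le\infty$. Suppose that the frequencies of the $N$th model are distinct, and that every speed ratio satisfies (3.5) whenever $a\le J$. Then*

$$
\tau_N(\omega)\le C(1+|\omega|)^{2\nu'}\qquad\text{for }1+|\omega|\le cJ,
$$

*where $c,C$ may depend on $c_0$ but not on $N$ or $J$. If $J=\infty$, then $\mathcal D_N(t)\le Ct^{-1/\nu'}$.*

*Proof.* Let $\omega\ge0$ and $R=2(1+\omega)$. By (2.4), frequencies not exceeding $R$ have index $a\le CR\le J$.

*Step 1: separation.* Let $\ell=(j,a)$ and $\ell'=(k,b)$ be distinct, with $b\le a$ and both frequencies at most $R$. Then

$$
|\omega_\ell-\omega_{\ell'}|=\zeta_k\,\xi_{a,N}\Big|\frac{\zeta_j}{\zeta_k}-\frac{\xi_{b,N}}{\xi_{a,N}}\Big| .
$$

The last factor is at least $c$ if $j>k$ or $a=b$. If $j<k$ and $b<a$, it is bounded below by (3.5). If $j=k$, it is at least $ca^{-2}$, because (H2) and $a(2mN-a)\ge N$ give

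$$
\log\frac{\xi_{a,N}}{\xi_{a-2,N}}\ge c\,\frac{2mN-a}{aN}\ge\frac c{a^2}.
$$

Also $w_\ell+w_{\ell'}\le C\xi_{a,N}^2/a^2$, since $W\asymp(1+\Omega)^2$ and $\Omega$ increases. Therefore

$$
\frac{|\omega_\ell-\omega_{\ell'}|}{w_\ell+w_{\ell'}}\ge c\,\frac{a^{1-\nu}}{\xi_{a,N}}\ge c'R^{-\nu}=:\delta .\tag{3.6}
$$

So the intervals $I_\ell=(\omega_\ell-\delta w_\ell,\ \omega_\ell+\delta w_\ell)$ with $\omega_\ell\le R$ are disjoint.

*Step 2: all poles but one.* If $\omega$ belongs to one of these intervals, say $I_{\ell_0}$, let $G_1(z)=G(z)-w_{\ell_0}/(\omega_{\ell_0}-z)$. Otherwise let $G_1=G$.

The remaining poles in $(0,R]$ satisfy $\delta w_\ell\le|\omega_\ell-\omega|\le R$. Those within distance $y$ of $\omega$ have their intervals inside $(\omega-2y,\omega+2y)$, so their total weight is at most $2y/\delta$. Summing over dyadic values of $y$ between $\delta w_*$ and $R$ gives

$$
{\sum}'\frac{w_\ell}{|\omega_\ell-\omega|}\le C\delta^{-1}\log R,\qquad
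{\sum}'\frac{w_\ell}{|\omega_\ell-\omega|^2}\le C\delta^{-2}.
$$

The other terms of $G_1(\omega)$ are

$$
-\sum_{\omega_\ell\le R}\frac{w_\ell}{\omega_\ell+\omega}+\sum_{\omega_\ell>R}\frac{2\omega w_\ell}{\omega_\ell^2-\omega^2}.
$$

By the last bound in (2.4), they contribute $O(R)$ to $G_1$ and $O(1)$ to $G_1'$. Hence $|G_1(\omega)|\le CR^\nu\log R$ and $G_1'(\omega)\le CR^{2\nu}$.

*Step 3: the remaining pole.* If $\ell_0$ exists, then

$$
G'=G_1'+\frac{(G-G_1)^2}{w_{\ell_0}},\qquad (G-G_1)^2\le(1+G^2)(1+G_1^2).
$$

In either case, (3.4) gives

$$
\tau_N\le G_1'+\frac{1+G_1^2}{w_*}\le CR^{2\nu}\log^2R .
$$

At a pole this holds by continuity. The last assertion follows from (3.3). ∎

## 4. The Sharp Decay Exponent as $N\to\infty$

Fix a scheme of dispersion order $q$. For $0\le x\le1$ let $\Phi_x(\theta)=\Omega(x\theta)/\Omega(\theta)$, so that $r_{a,b}(N)=\Phi_{b/a}(\theta_a)$. By (H1) and analyticity, uniformly in $x$ as $\theta\to0$,

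$$
\Phi_x(\theta)=x-\kappa x(1-x^q)\theta^q+O(\theta^{q+1}),\qquad \Phi_x'(\theta)=O(\theta^{q-1}).\tag{4.1}
$$

Since both $r_{a,b}(N)$ and $b/a$ lie in $(0,1)$, it follows that

$$
|r_{a,b}(N)-b/a|\le C(a/N)^q\qquad\text{for all }b<a<2mN.\tag{4.2}
$$

### 4.1. Resonant Meshes and the Loss of Decay

**Lemma 4.1.** *Let $r\in(0,1)$ be irrational, and let $Q$ be a sufficiently large denominator of a convergent of $r$. There exist $b<a$ and a real number $N_Q$ such that*

$$
a\asymp Q,\qquad |b-ra|\le5/Q,\qquad N_Q\asymp Q^{1/s_q}.
$$

*Moreover, every integer $N$ with $|N-N_Q|\le N_Q/2$ satisfies $\xi_{a,N}\asymp Q$ and*

$$
|r\xi_{a,N}-\xi_{b,N}|\le CQ^{-\nu_q}|N-N_Q| .\tag{4.3}
$$

*The constants do not depend on $Q$.*

*Proof.* Let $P'/Q'$ be the convergent preceding $P/Q$. The pairs $(Q',P')$ and $(Q,P)$ form a basis of $\mathbb Z^2$, and both $|P'-rQ'|$ and $|P-rQ|$ are less than $1/Q$. Thus the lattice

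$$
\Lambda=\{(k/Q,\ Q(l-rk)):k,l\in\mathbb Z\}
$$

has a basis of vectors of maximum norm at most $1$. The points with $k,l$ odd form a coset of $2\Lambda$, so they come within distance $2$ of every point of the plane. Apply this to the point $(3,3\operatorname{sgn}\kappa)$. We obtain odd integers with

$$
Q\le a\le5Q,\qquad 1\le\operatorname{sgn}(\kappa)\,Q(b-ra)\le5 .
$$

For large $Q$ we have $0<b<a$.

The difference $b/a-r$ has the sign of $\kappa$ and size $\asymp Q^{-2}$. By (4.1) and the intermediate value theorem, $\Phi_{b/a}(\theta_*)=r$ for some $\theta_*\asymp Q^{-2/q}$. Put $N_Q=\pi a/(2\theta_*)\asymp Q^{1+2/q}$.

If $|N-N_Q|\le N_Q/2$, then $\theta_a\asymp\theta_*$ and $|\theta_a-\theta_*|\le2\theta_*|N-N_Q|/N_Q$. The derivative bound in (4.1) gives

$$
|r-r_{a,b}(N)|\le CQ^{-2}\,|N-N_Q|/N_Q .
$$

Multiplying by $\xi_{a,N}\asymp Q$ proves (4.3). ∎

Suppose that $r$ is an irrational speed ratio and $1<\nu\le\nu_q$. For large $Q$, Lemmas 3.1 and 4.1 give

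$$
\mathcal D_N(t)\ge cQ^{-2}\qquad\text{if }\ |N-N_Q|\le Q^{\nu_q-\nu}\ \text{ and }\ t\le Q^{2\nu}.\tag{4.4}
$$

The eigenvalue responsible has modulus $O(Q)=O(N^{s_q})$. In particular, the number of cells per wavelength of the two resonant modes tends to infinity.

**Theorem 4.2** (Loss of decay). *Assume (A), and let the scheme have dispersion order $q$.*

*(i) If some speed ratio is irrational, there are $N_k\to\infty$ and $t_k\to\infty$ with $\mathcal D_{N_k}(t_k)\ge c\,t_k^{-\sigma_q}$.*

*(ii) If some speed ratio is rational, then for every large $N$ the matrix $\mathcal A_N$ has an eigenvalue with $|\operatorname{Re}\lambda|\le CN^{-2q/(q+1)}$. Hence no sequence of meshes with $N\to\infty$ is uniformly exponentially stable, even when the PDE is exponentially stable.*

*Proof.* (i) Use (4.4) with $\nu=\nu_q$, with $N$ the integer nearest to $N_Q$, and with $t=Q^{2\nu_q}$.

(ii) Let the ratio be $r=P_0/Q_0$. Fix $a_0,b_0$ such that $u=b_0-ra_0$ has the sign of $\kappa$. Whenever $a\equiv a_0\pmod{2Q_0}$, the number $ra+u$ is an odd integer. Put $J=N^{q/(q+1)}$ and

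$$
f(x)=N\Omega\Big(\frac{\pi(rx+u)}{2N}\Big)-rN\Omega\Big(\frac{\pi x}{2N}\Big).
$$

By (H1), locally uniformly in $y>0$ as $N\to\infty$,

$$
f(yJ)\to\frac{\pi u}2-\kappa r(1-r^q)\Big(\frac{\pi y}2\Big)^{q+1},\qquad f'(yJ)=O\big((J/N)^q\big)=O(1/J).
$$

The limit changes sign, so $f$ has a zero of size $\asymp J$. Choose $a\equiv a_0\pmod{2Q_0}$ within $2Q_0$ of this zero. Then $|f(a)|\le C/J$, and Lemma 3.1 applies with $\delta=C/J$. ∎

### 4.2. Sharpness and the Number of Resonant Meshes

**Lemma 4.3.** *There is a null set $\mathcal Z\subset(0,1)$, containing the rationals and depending only on the scheme, such that every $r\notin\mathcal Z$ has the following properties. In (i)–(iii), the constant $c_0$ is independent of $N,a,b$.*

*(i) For each $\nu>\nu_q$, (3.5) holds for all $N$ and all $b<a<2mN$.*

*(ii) For each $\nu>1$ and $0<s<s_q$, (3.5) holds for all large $N$ and all $b<a\le N^s$.*

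*(iii) For each $1<\nu<\nu_q$ and $\varepsilon>0$, (3.5) holds for all $b<a<2mN$ unless $N$ lies in a set having $O(X^{s_q(\nu_q-\nu)+\varepsilon})$ elements in $[1,X]$.*

*(iv) The denominators of the convergents of $r$ satisfy $\log Q_{k+1}/\log Q_k\to1$.*

*Proof.* It suffices to treat rational $\nu$ and $s$, so only countably many null sets arise.

(i) Fix $b<a$. Put $\eta=a^{-1-\nu}$ and $N_0=(a^q/\eta)^{1/(q+1)}$. By (4.2), all points $r_{a,b}(N)$ with $N>N_0$ lie within $C(a/N_0)^q$ of $b/a$. The $\eta$-neighborhood of the whole set $\{r_{a,b}(N)\}_N$ therefore has measure at most

$$
C\big(\eta N_0+(a/N_0)^q\big)\le Ca^{-\nu q/(q+1)} .
$$

The sum over all $b<a$ converges, because $\nu q/(q+1)>2$. By the Borel–Cantelli lemma, almost every $r$ lies in only finitely many of these neighborhoods.

Now remove the countably many numbers $r_{a,b}(N)$ and $b/a$. For each pair, $\{r_{a,b}(N)\}_N\cup\{b/a\}$ is compact, so $r$ has positive distance from it. The finitely many exceptional pairs are thus absorbed into $c_0$.

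(ii) and (iv). Almost every $r$ satisfies $|r-l/k|\ge c_\varepsilon k^{-2-\varepsilon}$ for all fractions $l/k$ and all $\varepsilon>0$ [16]. Together with $|r-P_k/Q_k|<1/(Q_kQ_{k+1})$, this proves (iv).

Choose $\varepsilon\le\nu-1$ so small that $s(q+2+\varepsilon)<q$. For $a\le N^s$, the error in (4.2) is $o(a^{-2-\varepsilon})$ uniformly as $N\to\infty$. This proves (ii).

(iii) Fix $0<s<s_q$. Let $\mathcal B(r)$ be the set of $N$ for which $|r-r_{a,b}(N)|<a^{-1-\nu}$ for some pair with $a>N^s$. For fixed $N$, the set of $r$ with $N\in\mathcal B(r)$ has measure at most

$$
\sum_{a>N^s}2a^{-\nu}\le CN^{-s(\nu-1)}.
$$

Since $s(\nu-1)<1$,

$$
\int_0^1\#\big(\mathcal B(r)\cap[1,X]\big)\,dr\le CX^{1-s(\nu-1)} .
$$

Apply Markov's inequality and the Borel–Cantelli lemma along $X=2^k$. For almost every $r$, the count is $O(X^{1-s(\nu-1)}\log^2X)$. Pairs with $a\le N^s$ are covered by (ii), apart from finitely many $N$. Finally take $s$ close to $s_q$, and use $1-s_q(\nu-1)=s_q(\nu_q-\nu)$. ∎

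**Theorem 4.4** (Sharp exponent and count of resonant meshes). *Assume (A), let the scheme have dispersion order $q$, and suppose that no speed ratio lies in the null set $\mathcal Z$. Then, as $t\to\infty$,*

$$
\mathcal D(t)=t^{-1+o(1)},\qquad \sup_{N\ge1}\mathcal D_N(t)=t^{-\frac q{2q+2}+o(1)} .\tag{4.5}
$$

*Moreover, let $\sigma_q<\sigma<1$ and $\varepsilon>0$, and put*

$$
e(\sigma)=\frac{2q+2-q/\sigma}{q+2}\in(0,1).
$$

*(i) There is a set $\mathcal B\subset\mathbb N$ with $\#(\mathcal B\cap[1,X])=O(X^{e(\sigma)+\varepsilon})$ and $\sup_{N\notin\mathcal B}\mathcal D_N(t)=O(t^{-\sigma})$.*

*(ii) Every set $\mathcal B$ with $\sup_{N\notin\mathcal B}\mathcal D_N(t)=O(t^{-\sigma})$ satisfies $\#(\mathcal B\cap[1,X])\ge X^{e(\sigma)-\varepsilon}$ for all large $X$.*

*Proof.* By Lemma 4.3(i), the frequencies of every model are distinct. The same statement and Lemma 3.3 give $\sup_N\mathcal D_N(t)\le Ct^{-1/\nu'}$ for every $\nu'>\nu_q$.

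For the lower bound, fix one speed ratio. Given a large $t$, take the least convergent denominator $Q$ with $Q^{2\nu_q}\ge t$. By Lemma 4.3(iv), $Q^2=t^{\sigma_q+o(1)}$. Now (4.4) with $\nu=\nu_q$ proves the second formula in (4.5).

Note that $e(\sigma)=s_q(\nu_q-1/\sigma)$. For (i), apply Lemma 4.3(iii) to each speed ratio with $\nu$ slightly below $1/\sigma$. Let $\mathcal B$ be the union of the exceptional sets, and use Lemma 3.3 with $\nu'=1/\sigma$.

For (ii), take $1/\sigma<\nu<\nu_q$. At $t=Q^{2\nu}$ we have $t^{-\sigma}=o(Q^{-2})$. By (4.4), for large $Q$ every integer with $|N-N_Q|\le Q^{\nu_q-\nu}$ belongs to $\mathcal B$. Given $X$, Lemma 4.3(iv) provides $Q=X^{s_q+o(1)}$ with $2N_Q\le X$. Thus

$$
\#(\mathcal B\cap[1,X])\ge X^{s_q(\nu_q-\nu)+o(1)} .
$$

Taking $\nu$ close to $1/\sigma$ proves (ii).

It remains to treat the PDE. Part (i) and Lemma 2.2 give $\mathcal D(t)=O(t^{-\sigma})$ for every $\sigma<1$. The pair in Lemma 4.1 gives two PDE frequencies of size $\asymp Q$ at distance $O(1/Q)$. By Lemma 3.1, $\mathcal D(t)\ge cQ^{-2}$ for $t\le Q^2$. Lemma 4.3(iv) then yields $\mathcal D(t)\ge t^{-1-o(1)}$. ∎

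### 4.3. Direct Fourier Filtering

For $s>0$, restrict $\mathcal A_N$ to the span of its generalized eigenvectors with $|\lambda|\le N^s$. Let $\mathcal D_N^{(s)}$ be the decay function of the restriction, taken to be zero if the subspace is trivial. This filter does not require the eigenvalues to be sorted into branches.

**Theorem 4.5** (Critical filtering scale). *Under the assumptions of Theorem 4.4,*

$$
\sup_N\mathcal D_N^{(s)}(t)=
\begin{cases}
t^{-1+o(1)},&0<s<s_q,\\
t^{-\sigma_q+o(1)},&s>s_q.
\end{cases}
$$

*Proof.* Let $s>s_q$. Then $\mathcal D_N^{(s)}\le\mathcal D_N$, and for large $Q$ the eigenvalue behind (4.4) is retained. Both bounds in (4.5) carry over.

Let $s<s'<s_q$ and $1<\nu<\nu'$. Apply Lemma 4.3(ii) and Lemma 3.3 with $J=N^{s'}$. For large $N$, they give

$$
\tau_N(\omega)\le C(1+|\omega|)^{2\nu'}\qquad\text{for }|\omega|\le N^s .
$$

The function $\tau$ of the restricted matrix is a partial sum of $\tau_N$, so it obeys the same bound. For $|\omega|\ge N^s$, each of its terms decreases as $|\omega|$ grows. The bound therefore holds on all of $\mathbb R$.

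The restriction is dissipative, so (3.3) gives $\mathcal D_N^{(s)}(t)\le Ct^{-1/\nu'}$. The finitely many remaining models are exponentially stable.

For the lower bound, fix the pair of Lemma 4.1 and let $N\to\infty$. Its gap is eventually at most $C/Q$, and the eigenvalue from Lemma 3.1 is eventually retained. Hence $\sup_N\mathcal D_N^{(s)}(t)\ge cQ^{-2}$ for $t\le Q^2$. Lemma 4.3(iv) finishes the proof. ∎

For FD, FEM and ORFD, the threshold is at frequency $\sqrt N$. A cutoff at any fixed multiple of $N$ retains the resonant modes.

### 4.4. Observability with One Sensor

For the control-free model, consider the inequality

$$
\int_0^T|\mathbf g^Te^{\mathrm iHt}x|^2\,dt\ge c\,\big\||H|^{-\nu}x\big\|^2\qquad\text{for all }N\text{ and }x.\tag{4.6}
$$

For almost every $r$, its PDE counterpart holds for every $\nu>1$ and large $T$ [21].

**Corollary 4.6.** *Let $n=2$ and use ORFD. If $r\notin\mathcal Z$, then (4.6) holds for $\nu>3$ and $T>4/\zeta_1$. If $r$ is any irrational number, (4.6) fails for every $\nu<3$ and every $T$.*

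*Proof.* We use Ingham's inequality with a weakened gap condition [5; 17, Chapter 9]. If $(\lambda_k)$ is strictly increasing, $\lambda_{k+2}-\lambda_k\ge2\gamma_0$ and $T>2\pi/\gamma_0$, then

$$
\int_0^T\Big|\sum_k x_ke^{\mathrm i\lambda_kt}\Big|^2dt\ge c\sum_k\delta_k^2|x_k|^2,\qquad \delta_k=\min(1,\lambda_{k+1}-\lambda_k,\lambda_k-\lambda_{k-1}).
$$

For ORFD, $\Omega'\ge1$, so the signed frequencies of each branch are at least $\pi\zeta_1$ apart. Thus the spectrum of $H$ satisfies the gap condition with $2\gamma_0=\pi\zeta_1$.

To get one constant for all $N$, apply the inequality to a single sequence made of widely separated translates of these finite spectra. Lemma 4.3(i) and (3.6) show that, in each untranslated spectrum, $\delta_k\ge c|\lambda_k|^{-\nu}$. Together with $w_\ell\ge w_*$, this proves (4.6).

Conversely, take $N$ nearest to $N_Q$. Let $x$ be a unit combination of the two resonant modes with $\mathbf g^Tx=0$. Their weights are bounded and their gap is $O(Q^{-3})$. So the left side of (4.6) is $O(Q^{-6})$, while $\||H|^{-\nu}x\|^2\asymp Q^{-2\nu}$. ∎

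## 5. Proposed Model Reduction: ORFD on Matched Meshes

The resonances arise because waves with different speeds have different dispersion errors on a common mesh. We now give each wave its own mesh, with nearly equal travel times per cell.

Let $n=2$ and $U=y_1f_1+y_2f_2$. Discretize $y_j$ with the ORFD matrices on $N_j$ cells:

$$
M_{N_j}\ddot{\mathbf y}_j+\zeta_j^2K_{N_j}\mathbf y_j+d_je_{N_j}\big(d_1e_{N_1}^T\dot{\mathbf y}_1+d_2e_{N_2}^T\dot{\mathbf y}_2\big)=0,\qquad j=1,2.\tag{5.1}
$$

The boundary feedback is the only source of dissipation. The modal description of Section 2, Lemma 2.2 (as $N_1,N_2\to\infty$) and formula (3.4) apply with the same proofs.

Call $(N_1,N_2)$ *matched* if $N_2\ge3$ and, writing $N_2/N_1=P/Q$ in lowest terms,

$$
P+Q\ \text{ is odd},\qquad |rN_1-N_2|\le1/Q .\tag{5.2}
$$

If $r$ is irrational, every convergent $P/Q$ with $P\ge3$ and $P+Q$ odd gives a matched pair $(Q,P)$. There are infinitely many, because $PQ'-P'Q=\pm1$ prevents two consecutive convergents from both being quotients of odd integers.

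**Lemma 5.1.** *On a matched pair, the frequencies of (5.1) are distinct. For each $\omega\ge0$ there are $a,b$ with $a\le C(1+\omega)$ such that*

$$
\tau(\omega)\le C\eta^{-2},\qquad\text{where }\ \eta:=\Big|b-\frac PQa\Big|\ge\max\Big(\frac1Q,\ \frac{|b-ra|}3\Big).
$$

*The constants do not depend on the matched pair.*

*Proof.* By (2.3),

$$
G(\omega)=\sum_{j=1}^2\frac{d_j^2}{\zeta_j}\,t_j,\qquad t_j=\tan\frac{\pi u_j}2,\qquad u_j=\frac{4N_j}\pi\arctan\frac{\omega}{2N_j\zeta_j}\in[0,2N_j).
$$

Let $a,b$ be positive odd integers nearest to $u_1,u_2$, and set $\Delta=\max(|u_1-a|,|u_2-b|)$. Then $a<2N_1$ and $a\le C(1+\omega)$.

The integer $Qb-Pa$ is odd, so $\eta\ge1/Q$. By (5.2),

$$
|b-ra|\le\eta+\frac a{N_1Q}\le3\eta .
$$

The arguments of the two arctangents have ratio $rN_1/N_2$. Since $|\arctan(\lambda y)-\arctan y|\le\frac12|\log\lambda|$, we get

$$
\Big|u_2-\frac PQu_1\Big|\le\frac{2N_2}\pi\Big|\log\frac{rN_1}{N_2}\Big|\le\frac{2N_2}{\pi(N_2-1)Q}\le\frac3{\pi Q}\le\frac3\pi\,\eta .
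$$

Condition (5.2) forces $P/Q\le1$. Hence $\eta\le2\Delta+3\eta/\pi$, that is,

$$
\Delta\ge\tfrac12\big(1-\tfrac3\pi\big)\eta>0 .
$$

In particular, $t_1$ and $t_2$ have no common pole, so the frequencies are distinct.

Finally, $0<u_j'\le2/(\pi\zeta_j)$ gives $G'\le C(1+t_1^2+t_2^2)$. Also $\max_j|t_j|\le C(|G|+\min_j|t_j|)$. By (3.4),

$$
\tau\le C\big(1+\min_jt_j^2\big)\le C\Delta^{-2}\le C\eta^{-2}.
$$

At the poles this holds by continuity. ∎

**Theorem 5.2** (Preservation of the decay of the PDE). *Assume (A) with $n=2$.*

*(i) For every irrational $r$ there is a constant $C$ such that*

$$
\mathcal D(t)\le\sup_{(N_1,N_2)\ \mathrm{matched}}\mathcal D_{N_1,N_2}(t)\le C\,\mathcal D(t/C)\qquad\text{for all }t\ge0 .
$$

*(ii) If $r=P/Q$ in lowest terms with $P+Q$ odd, the models (5.1) with $N_2/N_1=r$ and $N_2\ge3$ are uniformly exponentially stable.*

In the only remaining case, $r$ is a quotient of odd integers, and the PDE itself has an undamped mode by Lemma 3.1.

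*Proof.* (ii) Lemma 5.1 gives $\tau\le CQ^2$ with $Q$ fixed. Apply (3.1) to $F(z)=e^{\mathrm itz}$.

(i) The first inequality is Lemma 2.2. Since $r$ is irrational, Lemma 5.1 bounds $\tau$ on $[-1,1]$ uniformly over matched pairs. Estimate (3.2) and Lemma 5.1 then give

$$
\mathcal D_{N_1,N_2}(t)\le C\sup_{a,b}\,a^{-2}e^{-c(b-ra)^2t}.\tag{5.3}
$$

The PDE frequencies $\zeta_1\pi a/2$ and $\zeta_2\pi b/2$ differ by $\frac\pi2\zeta_2|b-ra|$. By Lemma 4.1, we can fix a pair $(a_0,b_0)$ for which this difference is at most $w_*/8$.

For every pair with $|b-ra|\le|b_0-ra_0|$, Lemma 3.1 applied to the PDE gives

$$
a^{-2}e^{-c(b-ra)^2t}\le C\,\mathcal D(t/C).
$$

Every other term in (5.3) is at most $a_0^2$ times the term of $(a_0,b_0)$. This proves the second inequality. ∎

## 6. Examples

For ORFD on a common mesh,

$$
r_{a,b}(N)=\frac{\tan(\pi b/4N)}{\tan(\pi a/4N)} .
$$

**A resonance of well-resolved modes.** Let $r=1/\sqrt2$ and $(a,b)=(41,29)$. Then

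$$
\tfrac{29}{41}-r\approx2.1\times10^{-4},\qquad r_{41,29}(762)-r\approx-2.1\times10^{-7}.
$$

On $762$ cells, the shorter of the two waves has about $74$ cells per wavelength. Nevertheless, the gap between the two frequencies is about a thousand times smaller than in the PDE. Matched pairs for this ratio include $(17,12)$, $(99,70)$ and $(577,408)$.

**The null set cannot be omitted.** Let $r=3-2\sqrt2=\tan(\pi/8)/\tan(3\pi/8)$. This is a quadratic irrational, so $|b-ra|\ge c/a$. By (5.3) and Theorem 5.2, both the PDE and the matched models have decay function $O(1/t)$. The first matched pairs given by convergents are $(35,6)$, $(204,35)$ and $(1189,204)$.

On a common mesh with $N\equiv2\pmod4$, however, $a=3N/2$ and $b=N/2$ are odd and $r_{a,b}(N)=r$. So ORFD has an exactly undamped mode on one quarter of all meshes.

## 7. Conclusions & Future Work

With one controller, uniform observability of each wave does not guarantee the right decay rate for the coupled system. For almost every speed ratio, dispersion lowers the mesh-uniform exponent from $1$ to $q/(2q+2)$ for every scheme in Definition 2.1. The loss comes from a sparse set of meshes, and it is already present at frequencies of order $N^{q/(q+2)}$. For two waves, matched meshes remove it without filtering or added damping.

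Several questions remain open. The sharp exponents are determined up to factors $t^{o(1)}$, and the endpoints $s=s_q$ in Theorem 4.5 and $\nu=3$ in Corollary 4.6 are not treated. The constants depend on the speeds. For the material data of [3], where $r\approx4\times10^{-7}$, the resonances constructed here require very fine meshes, so estimates uniform as $r\to0$ would be useful. The matching construction is proved only for two branches. Multilayer beams call for an extension to more branches, several controllers and variable coefficients.

## References

1. F. Abdallah, S. Nicaise, J. Valein and A. Wehbe. Uniformly exponentially or polynomially stable approximations for second order evolution equations and some applications. *ESAIM Control Optim. Calc. Var.* 19 (2013), 844–887.
2. A. K. Aydın. A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension. arXiv:2612.47355.
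3. A. K. Aydın, A. Ö. Özer and J. Walterman. Robust model reductions for the boundary feedback stabilization of magnetizable piezoelectric beams. arXiv:2309.07492.
4. H. T. Banks, K. Ito and C. Wang. Exponentially stable approximations of weakly damped wave equations. In *Estimation and Control of Distributed Parameter Systems*, 1991, 1–33.
5. C. Baiocchi, V. Komornik and P. Loreti. Ingham–Beurling type theorems with weakened gap conditions. *Acta Math. Hungar.* 97 (2002), 55–95.
6. A. Borichev and Y. Tomilov. Optimal polynomial decay of functions and operator semigroups. *Math. Ann.* 347 (2010), 455–478.
7. L. Carleson. Interpolations by bounded analytic functions and the corona problem. *Ann. of Math.* 76 (1962), 547–559.
8. C. Castro and S. Micu. Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method. *Numer. Math.* 102 (2006), 413–462.
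9. R. Chill, L. Paunonen, D. Seifert, R. Stahn and Y. Tomilov. Non-uniform stability of damped contraction semigroups. arXiv:1911.04804.
10. R. Dáger and E. Zuazua. *Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures*. Springer, 2006.
11. P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.
12. E. Hairer and G. Wanner. *Solving Ordinary Differential Equations II*, 2nd ed. Springer, 1996.
13. J. A. Infante and E. Zuazua. Boundary observability for the space semi-discretizations of the 1-D wave equation. *ESAIM Math. Model. Numer. Anal.* 33 (1999), 407–438.
14. K. Ito and F. Kappel. The Trotter–Kato theorem and approximation of PDEs. *Math. Comp.* 67 (1998), 21–44.
15. S. Jaffard, M. Tucsnak and E. Zuazua. Singular internal stabilization of the wave equation. *J. Differential Equations* 145 (1998), 184–215.
16. A. Ya. Khinchin. *Continued Fractions*. University of Chicago Press, 1964.
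17. V. Komornik and P. Loreti. *Fourier Series in Control Theory*. Springer, 2005.
18. J. Liu and B.-Z. Guo. A new semidiscretized order reduction finite difference scheme for uniform approximation of one-dimensional wave equation. *SIAM J. Control Optim.* 58 (2020), 2256–2287.
19. L. A. Mora and K. Morris. A mixed-FEM approximation with uniform conservation of the exponential stability for a class of anisotropic port-Hamiltonian system and its application to LQ control. arXiv:2503.16388.
20. K. A. Morris and A. Ö. Özer. Modeling and stabilizability of voltage-actuated piezoelectric beams with magnetic effects. *SIAM J. Control Optim.* 52 (2014), 2371–2398.
21. A. Ö. Özer. Further stabilization and exact observability results for voltage-actuated piezoelectric beams with magnetic effects. *Math. Control Signals Systems* 27 (2015), 219–244.
22. A. Ö. Özer and W. Horner. Uniform boundary observability of finite difference approximations of non-compactly coupled piezoelectric beam equations. *Appl. Anal.* 101 (2022), 1571–1592.
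23. A. Ramos, M. Freitas, D. Almeida, S. Jesus and T. Moura. Equivalence between exponential stabilization and boundary observability for piezoelectric beams with magnetic effect. *Z. Angew. Math. Phys.* 70 (2019).
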